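\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\usepackage[all]{xy}

\def\Br{\operatorname{Br}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Cluster counts and stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Jardine's stability theorem for the branch points of a data set, with the same maps and the same bounds. The largest branch point below a cluster is located at the last jump of a counting function, and a single nearest point map compares two data sets at all scales. Neither the calculus of least upper bounds nor the homotopy stability theorem for degree Rips complexes is needed.
\end{abstract}

\bigskip

\section*{Introduction}

The subject of this note is Jardine's theorem \cite[Theorem 2]{branch} that the branch points of a cluster hierarchy are stable, up to controlled homotopy, when the data set is enlarged.
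\medskip

A data set is a non-empty finite subset $X$ of a metric space $Z$. Fix an integer $k \geq 0$. For a real number $s$, the vertices of the degree Rips complex $L_{s,k}(X)$ are the points $x \in X$ whose closed ball of radius $s$ contains at least $k+1$ points of $X$, counting $x$. The simplices are the sets of vertices of diameter at most $s$. This complex grows with $s$, and it is empty for $s<0$. A {\it cluster} at scale $s$ is the vertex set $[x]$ of the path component of a vertex $x$.

The pairs $(s,C)$, where $C$ is a cluster at scale $s$, form the HDBSCAN hierarchy $\Gamma_{k}(X)$. It is a poset, in which $(s,C) \leq (t,D)$ if $s \leq t$ and $C \subset D$. The branch points are the elements at which a cluster is born or several clusters merge, and they form a subposet $\Br_{k}(X)$. We show in Lemma \ref{lem max} that there is a largest branch point $\max(p)$ below each element $p$. A poset map $f: \Gamma_{k}(X) \to \Gamma_{k}(Y)$ therefore induces a poset map
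\begin{equation*}
  f_{\ast}: \Br_{k}(X) \to \Br_{k}(Y), \qquad f_{\ast}(b) = \max(f(b)).
\end{equation*}

Given data sets $X \subset Y$ and a number $r>0$, choose for each $y \in Y$ a nearest point $\theta(y)$ of $X$. The maps of interest are the comparison $i: \Gamma_{k}(X) \to \Gamma_{k}(Y)$, the shift $\sigma$ of either hierarchy, and a map $\theta: \Gamma_{k}(Y) \to \Gamma_{k}(X)$, where
\begin{equation}\label{eq maps}
  \begin{gathered}
  i(s,[x]) = (s,[x]), \qquad \sigma(s,[x]) = (s+2r,[x]),\\
  \theta(s,[y]) = (s+2r,[\theta(y)]).
  \end{gathered}
\end{equation}
The first two are poset maps, because they come from inclusions of complexes. The third requires a hypothesis.

Let $X_{dis}^{k+1} \subset Z^{k+1}$ be the set of $(k+1)$-tuples of distinct points of $X$. Hausdorff distance $d_{H}$ in $Z^{k+1}$ can be taken with respect to any metric for which the projections to $Z$ do not increase distance, such as the maximum or Euclidean product metric. Recall that a pointwise relation $f \leq g$ between poset maps is a homotopy.

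\begin{theorem}[Jardine]\label{th main}
Let $X \subset Y$ be data sets with $d_{H}(X_{dis}^{k+1},Y_{dis}^{k+1}) < r$. Then $\theta$ is a well defined poset map, and the diagram
\begin{equation*}
  \xymatrix{
    \Br_{k}(X) \ar[r]^{\sigma_{\ast}} \ar[d]_{i_{\ast}} & \Br_{k}(X) \ar[d]^{i_{\ast}} \\
    \Br_{k}(Y) \ar[r]_{\sigma_{\ast}} \ar[ur]^{\theta_{\ast}} & \Br_{k}(Y)
  }
\end{equation*}
commutes up to the homotopies
\begin{equation}\label{eq htpy}
  \theta_{\ast}i_{\ast} \leq \sigma_{\ast}, \qquad i_{\ast}\theta_{\ast} \leq \sigma_{\ast}.
\end{equation}
Every branch point $(s,[x])$ of either data set satisfies
\begin{equation}\label{eq control}
  (s,[x]) \leq \sigma_{\ast}(s,[x]) \leq (s+2r,[x]).
\end{equation}
\end{theorem}

The relations (\ref{eq htpy}) and (\ref{eq control}) appear in the body of \cite{branch}. They are included in the statement because they carry its quantitative content.
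\medskip

The proof in \cite{branch}, which goes back to \cite{data}, has two inputs. The first is a theory of least upper bounds. One constructs joins in $\Gamma_{k}(X)$, shows that a join of branch points is a branch point, observes that there are finitely many branch points, and defines $\max(p)$ as the join of those below $p$. The second is a homotopy interleaving of degree Rips complexes \cite[Theorem 6]{persist}, which is built on posets of simplices, one scale at a time. Adamyk \cite[Theorem 15 and the paragraph after its proof]{Adamyk} isolates the formal argument that combines a retraction with an interleaving. For branch points, that argument takes both inputs as given.

Here, the first input is replaced by one observation: if one counts the clusters below $p$ at each scale, then $\max(p)$ sits at the last jump of the count. Births and mergers are handled together. The second input is replaced by the observation that the nearest point map works for all scales at once. Two checks that are left implicit in \cite{branch} then disappear, namely that there is at least one branch point below $p$, and that the maps chosen at different scales are compatible.

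The closest precedent for the counting argument is Jardine's construction of the largest {\it layer} point below $(t,C)$, at the first scale for which the set $C$ is a cluster \cite[Lemma 5]{layers}. That construction need not give a branch point if $k>0$. The triangle inequality estimate in Lemma \ref{lem theta} is adapted from \cite{persist}. Nearest point maps are standard for $k=0$, and are used in \cite{Adamyk} to compare the Vietoris-Rips clusters of a sample with degree Rips clusters. The concluding formal step is that of \cite{branch} and \cite{Adamyk}. No result of these papers is assumed in the proof.

\section{Branch points and jumps}

Say that $s$ is the {\it height} of the element $(s,C)$ of $\Gamma_{k}(X)$. A cluster is contained in exactly one cluster at each larger scale, and this gives an interpolation property:
\begin{itemize}
\item[$(\ast)$] if $q \leq p$, and $s$ lies between the heights of $q$ and $p$, then there is an element $q'$ of height $s$ with $q \leq q' \leq p$.
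\end{itemize}
Explicitly, $q'=(s,[x])$ for any point $x$ of the cluster of $q$.

For an element $p$ of height $t$, and for $s \leq t$, set
\begin{equation*}
  n_{p}(s) = \#\{\, q \leq p \mid q \text{ has height } s \,\}.
\end{equation*}
The complex $L_{s,k}(X)$ depends only on which of the finitely many inequalities $d(x,x') \leq s$ hold. Thus $n_{p}$ is a right continuous step function on $(-\infty,t]$ with finitely many jumps, where a {\it jump} is a number at which the value differs from the left limit. We have $n_{p}(s)=0$ for $s<0$, and $n_{p}(t)=1$.

In this notation, the definition of \cite{branch} says that $p$ is a {\it branch point} if either
\begin{itemize}
\item[1)] $n_{p}(s) \geq 2$ for all $s<t$ that are sufficiently close to $t$, or
\item[2)] $n_{p}(s) = 0$ for all $s<t$.
\end{itemize}
Condition 1) says that the left limit of $n_{p}$ at $t$ is at least $2$. By $(\ast)$, condition 2) says that this limit is $0$. Since $n_{p}(t)=1$, we see that
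\begin{center}
  {\it $p$ is a branch point if and only if $n_{p}$ jumps at the height of $p$.}
\end{center}

\begin{lemma}\label{lem max}
For each $p \in \Gamma_{k}(X)$, the set of branch points $b \leq p$ has a largest member $\max(p)$. Its height is the last jump of $n_{p}$.
\end{lemma}

\begin{proof}
Let $t$ be the height of $p$. The function $n_{p}$ is not constant, so it has a last jump $u \leq t$, and $n_{p}=1$ on $[u,t]$. For $s \in [u,t]$, let $p_{s}$ be the only element of height $s$ below $p$.

By $(\ast)$, every $q \leq p$ of height at most $s$ lies below $p_{s}$. Hence $n_{p_{s}}$ is the restriction of $n_{p}$ to $(-\infty,s]$, and so $p_{s}$ is a branch point if and only if $n_{p}$ jumps at $s$, that is, if and only if $s=u$. Thus $p_{u}$ is a branch point, and every branch point below $p$ has height at most $u$ and therefore lies below $p_{u}$.
\end{proof}

The lemma says that, for a branch point $b$ and any element $p$,
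\begin{equation}\label{eq adj}
  b \leq \max(p) \quad \text{if and only if} \quad b \leq p.
\end{equation}
If $p \leq p'$ then $\max(p) \leq p'$, so that $\max(p) \leq \max(p')$. The induced maps $f_{\ast}$ of the Introduction are therefore poset maps.
\medskip

\noindent
{\bf Remark}:\ The elements $p_{s}$ trace out part of a stable component in the sense of \cite{clusters}. Their clusters can grow, which is the reason for counting clusters rather than points. For example, take $X=\{0,1,3\} \subset \mathbb{R}$, $k=1$ and $p=(2,X)$. The set $X$ first becomes a cluster at scale $2$, but the only jump of $n_{p}$ is at $1$, and $\max(p) = (1,\{0,1\})$.
\medskip

We now compare two data sets.

\begin{lemma}\label{lem theta}
Under the hypotheses of Theorem \ref{th main}, the formula in (\ref{eq maps}) defines a poset map $\theta: \Gamma_{k}(Y) \to \Gamma_{k}(X)$ such that $\theta i = \sigma$ and $i\theta = \sigma$.
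\end{lemma}

\begin{proof}
Let $y$ be a vertex of $L_{s,k}(Y)$, so that $s \geq 0$ and there are distinct points $y=y_{0},y_{1},\dots,y_{k}$ of $Y$ within distance $s$ of $y$. By hypothesis, there are distinct points $x_{0},\dots,x_{k}$ of $X$ with $d(y_{j},x_{j})<r$ for all $j$. Since $\theta(y)$ is a nearest point, $d(y,\theta(y)) \leq d(y,x_{0}) < r$, and so
\begin{equation*}
  d(\theta(y),x_{j}) \leq d(\theta(y),y) + d(y,y_{j}) + d(y_{j},x_{j}) < s+2r
\end{equation*}
for $0 \leq j \leq k$. Thus $\theta(y)$ is a vertex of $L_{s+2r,k}(X)$.

If $y$ and $y'$ are adjacent vertices of $L_{s,k}(Y)$, then $d(\theta(y),\theta(y')) < r+s+r$. It follows that $\theta$ takes each cluster of $Y$ at scale $s$ into a cluster of $X$ at scale $s+2r$, and the formula is well defined. It preserves order, since every relation in $\Gamma_{k}(Y)$ has the form $(s,[y]) \leq (t,[y])$ and the point $\theta(y)$ does not depend on the scale.

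Finally, $\theta i = \sigma$ because $\theta$ fixes the points of $X$, and $i\theta = \sigma$ because $y$ and $\theta(y)$ are vertices of $L_{s+2r,k}(Y)$ at distance less than $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th main}]
Let $(f,g)$ be either $(i,\theta)$ or $(\theta,i)$, so that $gf=\sigma$ by Lemma \ref{lem theta}. For a branch point $b$ in the domain of $f$, we have
\begin{equation*}
  g_{\ast}f_{\ast}(b) \leq g(f_{\ast}(b)) \leq g(f(b)) = \sigma(b),
\end{equation*}
and also $b \leq \sigma(b)$. By (\ref{eq adj}), both of the branch points $g_{\ast}f_{\ast}(b)$ and $b$ lie below $\max(\sigma(b)) = \sigma_{\ast}(b)$, which lies below $\sigma(b)$. This proves (\ref{eq htpy}) and (\ref{eq control}). The outer square commutes up to the resulting homotopies $\sigma_{\ast}i_{\ast} \geq i_{\ast}\theta_{\ast}i_{\ast} \leq i_{\ast}\sigma_{\ast}$.
\end{proof}

\noindent
{\bf Remarks}:\ 1)\ The map $\theta_{\ast}$ is the one that appears in \cite{branch}. The construction used there, from \cite[Theorem 6]{persist}, sends a vertex $y$ of $L_{s,k}(Y)$ to a vertex of $L_{s+2r,k}(X)$ at distance less than $r$ from $y$. Any such vertex is within $2r$ of $\theta(y)$, and so belongs to the same cluster.
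\medskip

\noindent
2)\ The homotopy interleaving of complexes \cite[Theorem 1]{branch} was not needed, but it follows from the estimates of Lemma \ref{lem theta}, and it is now natural in $s$. If $\tau$ is a simplex of $L_{s,k}(Y)$, then $\theta(\tau)$ is a simplex of $L_{s+2r,k}(X)$, and $\tau \cup \theta(\tau)$ is a simplex of $L_{s+2r,k}(Y)$, as in \cite{persist}. The straight line homotopy therefore joins $i\theta$ to the inclusion, and it fixes $L_{s,k}(X)$.
\medskip

\noindent
3)\ The relations $1 \leq \sigma_{\ast} \geq \theta_{\ast}i_{\ast}$ and $1 \leq \sigma_{\ast} \geq i_{\ast}\theta_{\ast}$ exhibit $\theta_{\ast}$ as a homotopy inverse of $i_{\ast}$. The control is given by (\ref{eq control}): a branch point of height $s$ and its image under the round trip lie below a common branch point of height at most $s+2r$.

\end{document}
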